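# Covering Near-Optimal Tours and Steiner Trees of Random Terminal Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a connected undirected graph on $n$ vertices with arbitrary positive edge lengths, and let each vertex be a terminal independently with probability at least $p$. We show that there is a fixed set of $O_\epsilon(p^{-1}n\log(1/\beta))$ edges which, with probability at least $1-\beta$, contains a traveling salesman tour and a Steiner tree of the terminals, each within a factor $1+\epsilon$ of the optimum in $G$. Here tours are closed walks and may pass through non-terminals. For tours, with $\beta$ constant and $pn$ large, $\Omega(n/p)$ edges are necessary.

For Steiner trees the set can be found by a randomized polynomial-time algorithm; for tours we prove only its existence. For complete graphs with metric lengths and constant $p$, we also obtain $O_\epsilon(n\log^2 n)$ edges which contain, with high probability, a tour that uses terminals only and has near-optimal expected length.

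## 1 Introduction

A delivery company visits different customers every day on the same road network, and a multicast service connects different users over the same links. How much of the network can be discarded before the requests are known? Goemans and Vondrák [12] raised this question with these examples in mind, and answered it for minimum spanning trees. If vertices survive independently with a constant probability, then some $O(n\log n)$ edges contain the minimum spanning tree of the surviving subgraph with high probability.

The two examples, however, call for a traveling salesman tour and a Steiner tree. The argument of [12] does not apply to these. It needs an edge of the optimal solution to stay optimal when other vertices disappear, whereas a single customer can rearrange an entire tour. Preserving all distances is not an option either, since even a stretch of 2 may require $\Omega(n^2)$ edges. We show that, at the price of a factor $1+\epsilon$, both problems nevertheless have sparse covering sets in every graph.

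More precisely, let $G=(V,E)$ be a connected undirected graph on $n$ vertices with lengths $w>0$. For $Q\subseteq E$ and $W\subseteq V$, let $\mathrm{tsp}_Q(W)$ be the minimum length of a closed walk in $Q$ that visits $W$. Let $\mathrm{st}_Q(W)$ be the minimum length of a tree in $Q$ that contains $W$. We write $\mathrm{opt}$ for either function and drop the subscript when $Q=E$. A random set has *rate at least $p$* if it includes the elements independently, each with probability at least $p$. We write $V(p)$ when all the probabilities equal $p$. Only the terminal set $W$ is random, and the whole network remains available.

**Overview of results.** Let $W$ have rate at least $p$. Our main result, Theorem 3.1, gives a set $Q$ of $\epsilon^{-O(1/\epsilon)}\,p^{-1}n\ln(1/\beta)$ edges such that
$$\Pr[\mathrm{opt}_Q(W)\le(1+\epsilon)\,\mathrm{opt}(W)]\ge 1-\beta .$$
The bound does not depend on the lengths or on the structure of $G$. For example, every weighted graph has a subgraph with $O_\epsilon(n)$ edges that preserves, within $1+\epsilon$, the optimal tour and Steiner tree of 99% of its vertex subsets. For $p\le 1/2$ and polynomially small $\beta$, the size is $O_\epsilon(p^{-1}n\log n)$, the same order as in [12].

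For Steiner trees the construction takes polynomial time (Section 4). For metric lengths and $W=V(p)$, we can keep the tour inside the induced subgraph, as in the model of [12]. This costs $O_\epsilon(p^{-3}n\log^2n)$ edges, and the length guarantee is then in expectation (Section 5). Section 6 shows that tours require $\Omega(n/p)$ edges when $pn$ is large. It also shows that randomness is essential: covering *all* terminal sets of linear size can require $n^{1+\Omega(1/\log\log n)}$ edges.

The proof has two parts. When only edges of comparable lengths have to be discarded, the optimum is concentrated. It then suffices to find a sparse set that works with a mildly exponentially small probability. We get one from a *container lemma* (Lemma 2.3), by which every tour can be rebuilt, at almost the same cost, inside a sparse graph determined by a few of its own vertices.

With arbitrary lengths the optimum need not be concentrated. The second part therefore splits the graph into nested single-scale problems, and uses a packing lemma (Lemma 3.1) to show that the total loss over all scales is small.

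We do not know whether the dependence on $\epsilon$ can be made polynomial, whether the set for tours can be found efficiently, or whether similar results hold under random edge failures.

**Literature discussion.** Vondrák [18] treated tours and Steiner trees in random subgraphs of arbitrary graphs by preserving all distances. For constant $p$ he obtains a factor $s\ge3$ with $n^{1+2/s}\,\mathrm{polylog}(n)$ edges. Ordinary spanners [1] give a similar trade-off in our model. In a priori optimization one fixes a single tour or tree in advance, which gives a constant factor in expectation [11, 17]. We know of no earlier bound of near-linear size with factor $1+\epsilon$ in general metrics.

Sparse sets preserving $1-\epsilon$ of the expected optimum are known for matchings under edge failures [5], recently with degree $O_\epsilon(1/p)$ [7], and for matroids [8]. An analogous query bound is known for vertex cover [6]. In a packing problem one may give up a small part of the solution. A tour must reach every terminal and stay connected, and this causes most of our work.

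Several ideas are borrowed. Fingerprints come from the container method [14, 16], and we extract them from an auction of the kind analyzed in [2]. A subexponential list of sparse subgraphs, one of which contains an optimal tour of a *fixed* vertex set, appears in [3, Lemma 3.1], building on work of Ajaykrishnan E S et al. Our list has to serve all terminal sets at once. Cutting out dense balls at random radii follows the approximation scheme for doubling metrics in [4]. The sampling arguments in Lemma 2.4 and Section 5 are in the style of [11, 17].

## 2 The upper bound for a single scale

Throughout Sections 2 and 3, $\epsilon\le 1/100$, and $O(\cdot)$ hides absolute constants. A *solution* for $W$ is a multiset of edges having $W$ in one component and, in the case of tours, having all degrees even. No edge is needed more than twice, and $\mathrm{st}\le\mathrm{tsp}\le2\,\mathrm{st}$. A set is *$r$-separated* if its pairwise distances exceed $r$. We denote by $\mathrm{pack}_r(X)$ the largest size of an $r$-separated subset of $X$.

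Fix $0<\lambda\le1$ and let $\eta=\epsilon\lambda$. A *single-scale instance* consists of:

- a connected graph $B$ with nonnegative lengths and a root $c$;
- a set $L$ of vertices, called *sites*, each within $B$-distance 1 of $c$;
- a set $A$ of additional edges, called *links*. Each link has length at least $\lambda$, and each of its ends is within $B$-distance $\eta$ of a site.

Let $d$ be the distance in $B\cup A$. Any path shorter than $\lambda$ lies in $B$. Let $S\subseteq L$ have rate at least $p$, and for $P\subseteq A$ put
$$f_P(S)=\mathrm{opt}_{B\cup P}(S\cup\{c\}),\qquad f=f_A,\qquad \mu=\mathbf E f(S).$$
We look for a small $P$ with $f_P$ close to $f$. We will use that
$$\mathbf E\,\mathrm{pack}_\eta(S)\le 1+2\mu/\eta. \tag{1}$$

LEMMA 2.1. *For any $P\subseteq A$ and $t>0$,*
$$\Pr\big[\,|f_P-\mathbf Ef_P|\ge\epsilon\,\mathbf Ef_P+32t/\epsilon\,\big]\le2e^{-t}.$$

*Proof.* McDiarmid and Reed [15] prove the following for a nonnegative function $Z$ of a random set with independent elements. If $0\le Z(S)-Z(S-v)\le1$ and $\sum_{v\in S}(Z(S)-Z(S-v))\le aZ(S)$, with $a\ge1$, then each of $\Pr[Z\ge\mathbf EZ+x]$ and $\Pr[Z\le\mathbf EZ-x]$ is at most $\exp(-x^2/(2a(\mathbf EZ+x)))$.

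Take $Z=f_P/2$. For $v\neq c$, the difference $Z(S)-Z(S-v)$ is at most the distance in $B\cup P$ from $v$ to the nearest other point of $S\cup\{c\}$. These distances are at most 1, and their sum is at most the length of a tour. So $a=4$ works. Now set $x=\epsilon\mathbf EZ+16t/\epsilon$. ∎

Steiner trees can be handled directly.

LEMMA 2.2. *For Steiner trees, there is $P\subseteq A$ with $|P|\le\eta^{-O(1)}|L|/p$ and $\mathbf Ef_P\le(1+12\epsilon)\mu+1$.*

*Proof.* Let $U$ be a maximal $\eta$-separated subset of $L$. By (1), $p|U|\le1+2\mu/\eta$. Assign each end of a link to a point of $U$ within distance $2\eta$, and call the resulting groups cells. Between each two cells consider only a shortest link. Each cell puts into $P$ the $D=\lceil\ln(1/\eta)/(\epsilon\eta p)\rceil$ shortest such links incident to it, or all of them if there are fewer.

For the analysis, mark each point of $U$ independently with probability $\epsilon\eta p$, and join the marked points to $c$. The expected cost is at most $1+2\epsilon\mu$. Root an optimal tree at $c$, and consider each of its at most $f/\lambda$ links $xy$, where $y$ is the parent of $x$.

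If $x$ and $y$ share a cell, or the cell of $x$ has selected a link to the cell of $y$, we reconnect $x$ to $y$ at extra cost at most $8\eta$. Otherwise the cell of $x$ has selected $D$ links to distinct cells, none longer than $xy$. With probability at least $1-\eta$ one of these cells is marked, and we connect $x$ to its marked point at extra cost at most $8\eta$. Failing that, we join $x$ to $c$ at cost at most 2.

Every vertex of the tree still reaches $c$. The expected extra cost of these replacements is at most $10\eta f/\lambda=10\epsilon f$. ∎

For tours, a link cannot be replaced without regard to the other links. The next lemma exchanges all of them together.

Let $U$ be a finite set of *items* and $\mathcal B$ a finite set of *bidders*, with a set $N(b)\subseteq U$ for each $b\in\mathcal B$. A *chain* is a sequence $(v_1,b_1),\dots,(v_m,b_m)$ of distinct items and distinct bidders such that $v_{i+1}\in N(b_i)$ for $i<m$.

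LEMMA 2.3. *Let $k,D\ge1$ be integers. One can assign to each $\Phi\subseteq\mathcal B\times[k^3]$ a set $\Pi(\Phi)$ of at most $k^3D|\mathcal B|$ pairs $(b,v)$ with $v\in N(b)$, so that the following holds. Every chain has a "fingerprint"*
$$\Phi\subseteq\{b_1,\dots,b_m\}\times[k^3],\qquad|\Phi|\le k^2|U|/D,$$
*for which the digraph on $[m]$ with arcs $\{ij:(b_i,v_j)\in\Pi(\Phi)\}$ can be covered by at most $1+5m/k+2k|U|/D$ vertex-disjoint paths.*

*Proof.* We first define $\Pi(\Phi)$. Start with $\Pi=\emptyset$, and run $k$ phases of $k^2$ rounds each, numbering all rounds by $[k^3]$. Each item has an *estimate* $\hat\pi(v)$, which is reset to 0 when a phase starts.

In each round the bidders take turns in a fixed order. The *list* of $b$ consists of the $D$ items of $N(b)$ with the smallest estimates, or all of $N(b)$ if $|N(b)|\le D$. Ties are broken in a fixed order. We add $(b,v)$ to $\Pi$ for each $v$ on the list. Then, if $\Phi$ contains $b$ paired with the current round, we raise every estimate on the list by 1. The final $\Pi$ is $\Pi(\Phi)$.

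Given a chain, we run this procedure and choose $\Phi$ as we go. Call an index $i<m$ *settled* once $(b_i,v_{i+1})\in\Pi$. At the start of a phase, let $I$ be the set of unsettled indices $i<m$, and let $M$ consist of the arcs $(i,i+1)$ with $i$ settled. Set the *price* $\pi(v_{i+1})$ to 0 for $i\in I$, and give all other items price $\infty$. During the phase we maintain that:

- $\hat\pi\le\pi$, and all estimates and all finite prices are at most $k$;
- $M$ has in-degrees and out-degrees at most 1, and each of its cycles has more than $k$ vertices.

An index $i\in I$ is *hungry* if no arc of $M$ leaves $i$, $\pi(v_{i+1})<k$, and $i$ is unsettled. Suppose that $i$ is hungry just after the list of $b_i$ has been recorded. Then $v_{i+1}$ is not on the list. So the list has $D$ items, and each of them satisfies
$$\hat\pi(v)\le\hat\pi(v_{i+1})\le\pi(v_{i+1})<k .$$
Call a listed item *tight* if $\pi(v)=\hat\pi(v)$. It is then some $v_j$ with $j-1\in I$. Call $v_j$ *blocked* if $M$ has a path from $j$ to $i$ with at most $k$ vertices. At most $k$ items are blocked. There are two cases.

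- If some tight $v_j$ is not blocked, then $i$ *bids*. Delete the arc of $M$ entering $j$, if any, add $ij$, and raise $\pi(v_j)$ by 1.
- Otherwise $i$ *reports*. Add $b_i$ with the current round to $\Phi$, and raise the price of each of the at most $k$ tight items by 1.

Both operations preserve the invariants, and nothing else is put into $\Phi$. Each report raises $D$ estimates, so a phase has $r\le k|U|/D$ reports. This bounds $|\Phi|$.

In one of the $k$ phases, at most $m/k$ indices become settled. Consider the end of that phase. An index $i<m$ with no outgoing arc is newly settled, or has $\pi(v_{i+1})=k$, or is hungry. We bound the last two kinds.

An item that has received an arc keeps an incoming arc for the rest of the phase. If $ij\in M$ with $i\in I$, then $\pi(v_j)\le\pi(v_{i+1})+1$ held just after that bid, and $\pi(v_j)$ has since risen only through reports. Reports add at most $kr$ to the prices in total. Summing all finite prices gives
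$$\sum_{i\in I}\pi(v_{i+1})\le\sum_{i\in I\text{ with an outgoing arc}}(\pi(v_{i+1})+1)+kr .$$
Hence at most $m/k+r$ indices without an outgoing arc have $\pi(v_{i+1})=k$.

The number of hungry indices never increases during the phase, since a bid satisfies one index and displaces at most one. An index that is hungry at the start of a round either bids, reports, or stops being hungry for the rest of the phase. There are at most $km$ bids. So if $x$ indices are hungry at the end, then $k^2x\le km+r+m$, and $x\le2m/k+r$.

Finally, $M$ has at most $m/k$ cycles. Deleting one arc from each leaves at most $1+5m/k+2r$ paths. ∎

To count fingerprints, we group the sites so that few groups meet $S$.

LEMMA 2.4. *$L$ can be partitioned into cells, each within distance $2\eta$ of one of its sites (its center), so that the expected number $a$ of cells meeting $S$ is at most $2+4\mu/\eta$.*

*Proof.* Let $S'$ be an independent copy of $S$, and let $U'$ be a maximal $\eta$-separated subset of $S'$. Assign each site within distance $2\eta$ of $U'$ to its nearest point there. Make every other site a cell by itself.

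A site $v$ of the second kind has no point of $S'$ within distance $\eta$. The probability that this happens and $v\in S$ is at most the probability that $v\in S$ and no other point of $S$ is within $\eta$ of $v$. Such isolated points of $S$ form an $\eta$-separated set. So the average of $a$ over $S'$ is at most $2\mathbf E\,\mathrm{pack}_\eta(S)$, and (1) applies. ∎

LEMMA 2.5. *For tours, there is $P\subseteq A$ with $|P|\le\eta^{-O(1)}|L|/p$ and $\mathbf Ef_P\le(1+O(\epsilon))\mu+O(\epsilon^{-2})$.*

*Proof.* Let $U$ be the set of centers from Lemma 2.4. Call a center *active* if its cell meets $S$, and let $a_u\ge p$ be the probability that $u$ is active. Thus $a=\sum_ua_u\ge p|U|$. We use Lemma 2.3 with
$$\mathcal B=U\times[\lceil2/\eta\rceil],\qquad N(u,x)=\{v\in U:d(u,v)\le x\eta\},$$
and with the parameters
$$k=\lceil1/\eta\rceil,\quad \ell=k^3\lceil2/\eta\rceil,\quad\gamma=\epsilon^2\eta,\quad D=\left\lceil\frac{k^2\ln(\ell/\gamma)}{\gamma p}\right\rceil,\quad s=\frac{k^2|U|}{D}.$$
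Then $s\le s\ln(\ell/\gamma)\le\gamma a\le1+4\epsilon^2\mu$.

For each pair $((u,x),v)\in\Pi(\Phi)$ fix a shortest $u$–$v$ path, and let $P_\Phi$ be the set of links on these paths. Each path has at most $2/\lambda$ links, so $|P_\Phi|\le\eta^{-O(1)}|L|/p$. Call $\Phi$ *alive* if all the centers occurring in it are active.

We claim that for every $S$ there is an alive $\Phi$ with $|\Phi|\le s$ and
$$f_{P_\Phi}(S)\le(1+19\epsilon)f(S)+2+4\gamma a. \tag{2}$$

Assume $S\ne\emptyset$. In a cyclic sequence of sites, call a step a *jump* if its length is at least $\lambda$. Order $S$ as in an optimal tour, and route each jump through the centers of its two ends. This gives a cyclic sequence containing $S$, of length at most $(1+8\epsilon)f$, with $m\le f/\lambda$ jumps, all between active centers.

Suppose that two jumps $uy$ and $uy'$ leave the same center. Reversing the portion between them replaces them by the steps $uu$ and $yy'$. This lowers the number of jumps and does not increase the length. The same works for two jumps entering one center. So we may assume that the jumps have distinct tails and distinct heads.

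If $m=0$, take $\Phi=\emptyset$. Otherwise the jumps cut the sequence into $m$ segments, each of which can be traversed in $B$. Let the $i$-th segment run from $v_i$ to $u_i$, and put $b_i=(u_i,\lceil d(u_i,v_{i+1})/\eta\rceil)$, where $v_{m+1}=v_1$. This defines a chain, and its fingerprint $\Phi$ is alive.

An arc $ij$ in Lemma 2.3 gives a path from $u_i$ to $v_j$ in $B\cup P_\Phi$ of length at most $d(u_i,v_{i+1})+\eta$. Concatenate the segments along the paths of the lemma, and join both ends of each resulting walk to $c$. The added length is at most $\eta m+2+10m/k+4s$. This proves (2).

Let $\theta=(1+19\epsilon)(1+\epsilon)\mu+2+4\gamma a$. By Markov's inequality, $f\le(1+\epsilon)\mu$ with probability at least $\epsilon/2$. The event that $\Phi$ is alive is increasing in $S$, and the event $f_{P_\Phi}\le\theta$ is decreasing. By Harris's inequality [13] they are negatively correlated, so (2) gives
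$$\frac\epsilon2\le\sum_{|\Phi|\le s}\Pr[\Phi\text{ alive}]\,\Pr[f_{P_\Phi}\le\theta].$$
Each center occurs in $\ell$ elements of $\mathcal B\times[k^3]$. With $z=\gamma/\ell$, we get
$$\sum_{|\Phi|\le s}\Pr[\Phi\text{ alive}]\le z^{-s}\prod_{u\in U}\Big(1+a_u\big((1+z)^\ell-1\big)\Big)\le z^{-s}e^{2\gamma a}\le e^{3\gamma a}.$$
Hence some $P=P_\Phi$ has $\Pr[f_P\le\theta]\ge\frac\epsilon2e^{-3\gamma a}$. Lemma 2.1 with $t=3\gamma a+\ln(5/\epsilon)$ now forces $(1-\epsilon)\mathbf Ef_P\le\theta+32t/\epsilon$. Since $32t/\epsilon=O(\epsilon\mu+\epsilon^{-2})$, the lemma follows. ∎

THEOREM 2.1. *For either problem, a single-scale instance has a set $P\subseteq A$ with $|P|\le\eta^{-O(1)}|L|/p$ such that, for all $S$,*
$$f_P(S)\le(1+O(\epsilon))f(S)+O(\epsilon^{-2})\,\xi(S),$$
*where $\xi\ge0$ and $\mathbf Ee^{\xi}\le2$.*

*Proof.* Take $P$ from Lemma 2.2 or 2.5, and apply Lemma 2.1 to both $f_P$ and $f$. For every $t>0$, with probability at least $1-4e^{-t}$ we have $f_P\le(1+O(\epsilon))f+O(\epsilon^{-2})(1+t)$. Let $\xi$ be the positive part of the excess of $f_P$ over $(1+O(\epsilon))f$, divided by a large enough multiple of $\epsilon^{-2}$. ∎

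## 3 The upper bound for arbitrary graphs

We will incur errors at many scales, and need to charge all of them to one solution. The following lemma does this. It holds in any connected graph with nonnegative lengths.

LEMMA 3.1. *Let $X$ be a set of vertices and $g\ge0$ an integer. For each $j\in\mathbf Z$, let $C_j$ be a set of vertices, and let $Y_j\subseteq X$ be a $2^{j-g}$-separated set whose points are within distance $2^{j+1}$ of $C_j$. Then*
$$\sum_j2^{j-g}|Y_j|=O\Big((g+1)\,\mathrm{st}(X)+\sum_j2^j|C_j|\Big).$$

*Proof.* Regard the edges as line segments. Let $\psi(x)$ be the infimum length of a connected finite union of closed segments, possibly a single point, that comes within distance $x$ of every point of $X$. The function $\psi$ is nonincreasing and lies between 0 and $\mathrm{st}(X)$. We show that, for $a=2^{j-g-2}$ and $r=2^{j+1}$,
$$a|Y_j|\le5\big(\psi(a)-\psi(25r)\big)+12r|C_j|. \tag{3}$$
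The lemma then follows, because these differences sum over $j$ to at most $(g+8)\,\mathrm{st}(X)$.

We may assume $|Y_j|\ge2$. Let $\Gamma$ be feasible for $\psi(a)$, and put $\delta=\mathrm{length}(\Gamma)-\psi(25r)$. Let $N$ be the set of points within distance $3r$ of $C_j$. The balls of radius $2a$ around the points of $Y_j$ are disjoint and lie in $N$. Each contains length at least $a$ of $\Gamma$. So $a|Y_j|\le\mathrm{length}(\Gamma\cap N)$.

Cut the cycles of $\Gamma$ open so that it becomes a tree, root it, and put $s=12r$. Let $\Gamma_1$ consist of the root and all points having a descendant at tree distance at least $s$. Every point of $\Gamma$ is within $s$ of $\Gamma_1$, so $\mathrm{length}(\Gamma\setminus\Gamma_1)\le\delta$. Below each leaf of $\Gamma_1$ other than the root, we removed length at least $s$. Thus there are at most $\delta/s$ such leaves, and $\Gamma_1$ splits into at most $2\delta/s$ descending paths without interior branch points.

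Walk down each of these paths. Repeatedly mark the first point of $N$ that is at least $s$ below the previous mark, or below the top of the path if there is no mark yet. If there are $q$ marks in all, then $\mathrm{length}(\Gamma_1\cap N)\le sq+2\delta$. Directly above each mark lies an open segment of length $s$ with no branch point or mark, and these segments are disjoint.

Assign each mark to a point of $C_j$ within distance $3r$. Among the marks assigned to one point, keep one of least depth. For each of the others, delete the segment above it and join the mark to the kept one by a path of length at most $6r$.

The result is connected. Indeed, we reach the root by climbing, and whenever the segment above us is missing we move to a kept mark, which is no deeper and whose segment is intact. The result also comes within $a+2s\le25r$ of all of $X$. Therefore $6r(q-|C_j|)\le\delta$.

Altogether $a|Y_j|\le5\delta+12r|C_j|$. Letting the length of $\Gamma$ tend to $\psi(a)$ proves (3). ∎

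**The base graph.** Put
$$h=\lceil\log_2(256/\epsilon)\rceil,\qquad\tau=\lceil h/\epsilon\rceil,$$
and let $\Delta$ be an integer to be chosen later. We first replace $G$ by its greedy $(1+\epsilon)$-spanner [1], which changes every optimum by a factor of at most $1+\epsilon$. Every cycle is now longer than $2+\epsilon$ times its longest edge. Let $d$ denote distance in this graph.

Let $N_i=V$ for all sufficiently small $i$, and let each subsequent $N_i$ be a maximal $2^i$-separated subset of $N_{i-1}$. Every vertex is within $2^{i+1}$ of $N_i$. An edge has *scale* $i$ if $2^{i-1}<w(e)\le2^i$.

For each $i$, group the vertices by their nearest point in $N_{i-h}$. Two vertices of a group are joined by a path of length at most $2^{i-h+2}$, which uses only edges of scale less than $i$. Let $H_i$ be the graph on $N_{i-h}$ formed by the edges of scale $i$ between groups. By the cycle condition, no edge of scale $i$ lies within a group, and $H_i$ has no parallel edges. Adjacent vertices of $H_i$ are within distance $2^{i+1}$.

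Let $n_i$ be the number of non-isolated vertices of $H_i$. Those lying in $N_{i+2}$ have distinct neighbors outside $N_{i+2}$, so $n_i\le2|N_{i-h}\setminus N_{i+2}|$. Hence
$$\sum_in_i\le2(h+2)n. \tag{4}$$

Call an edge of $H_i$ *dense* if one of its ends has degree at least $\Delta$ in $H_i$. Let $C_i$ be a maximal set of vertices of degree at least $\Delta$ with pairwise disjoint neighborhoods in $H_i$. A breadth-first forest of $H_i$ grown from $C_i$ reaches both ends of every dense edge within three steps. So each end $u$ of a dense edge of scale $i$ is joined to some $c_u\in C_i$ by at most three forest edges and four paths within groups. In particular $d(u,c_u)\le2^{i+2}$. Define
$$C_j^*=\bigcup_{j-\tau\le i\le j}C_i,\qquad\Sigma=\sum_j2^j|C_j^*|\le2^{\tau+1}\sum_i2^i|C_i| .$$

Next we build a forest $K$, initially empty. Let $w'$ be zero on $K$ and equal to $w$ elsewhere, and let $d'$ be the corresponding distance. As long as, for some $j$, two points of $C_j^*$ have $0<d'\le2^{j+4}$, add to $K$ a $d'$-shortest path between them that visits each component of $K$ at most once. This happens at most $|C_j^*|$ times for each $j$, so
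$$w(K)\le16\Sigma .$$
In the end, any two points of $C_j^*$ have $d'=0$ or $d'>2^{j+4}$.

The *base graph* $B$ consists of $K$, the breadth-first forests, and all edges that are not dense. By (4), $|B|=O(h\Delta n)$.

LEMMA 3.2. *With lengths $w'$, distances in $B$ are at most $16d'$.*

*Proof.* We show by induction on the scale that the ends of each edge $e=uv$ are joined in $B$ by a path of length at most $16w'(e)$. We may assume that $e\notin B$, so that $e$ is dense, of scale $i$, with $w'(e)>2^{i-1}$.

Since $d(c_u,c_v)\le9\cdot2^i$, we have $d'(c_u,c_v)=0$. So $u$ and $v$ are joined by a path in $K$, six forest edges and eight paths within groups. Applying induction to the latter gives length at most $6\cdot2^i+8\cdot16\cdot2^{i-h+2}\le8\cdot2^i$. ∎

From now on $W\subseteq V$ has rate at least $p$. The next lemma lets us treat errors of order $\Sigma$ as negligible.

LEMMA 3.3. *If $p\Delta/2^h$ exceeds a suitable absolute constant, then with probability at least $1-2e^{-p\Delta/8}$,*
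$$\Sigma\le\frac{2^{O(\tau)}}{p\Delta}\,\mathrm{st}(W).$$

*Proof.* Give each $c\in C_i$ weight $2^i$, and let $\Sigma_0=\sum_i2^i|C_i|$. Call $c$ *poor* if fewer than $p\Delta/2$ of its neighbors in $H_i$ are terminals. By the Chernoff bound this has probability at most $e^{-p\Delta/8}$. By Markov's inequality, with the stated probability the poor vertices carry at most half of the total weight.

In that case let $Y_i$ be the set of terminals adjacent to $C_i$ in $H_i$. The neighborhoods are disjoint, so Lemma 3.1 gives
$$2^{-h}\,\frac{p\Delta}{4}\,\Sigma_0\le\sum_i2^{i-h}|Y_i|=O(h\,\mathrm{st}(W)+\Sigma_0).$$
The last term can be absorbed on the left. ∎

**The regions.** We now use the lengths $w'$, and write $r_j(v)=d'(v,C_j^*)$. Choose a residue $\sigma$ modulo $\tau$ and a number $\rho\in[1,2]$, uniformly and independently. The integers $j\equiv\sigma$ are the *levels*.

For each level $j$, take the $d'$-balls of radius $\rho2^j$ around the points of $C_j^*$. Centers at distance zero give the same ball, which we count once. Distinct balls of level $j$ are more than $2^{j+3}$ apart. Discard the ball of level $j$ around $c$ if
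$$|r_{j'}(c)-\rho2^{j'}|\le2^{j+1}\quad\text{for some level } j'>j.$$
Given $\sigma$, this has probability at most $2^{3-\tau}$. The remaining balls are the *regions*. By the discarding rule, a region that meets a region of higher level is contained in it. We add $V$ as a top region, above all levels.

The *parent* of a region is the lowest region of higher level containing it. The children of a region are disjoint. The *sites* of $R$ are the centers of its children together with the vertices of $R$ lying in no child. The center of a child is *active* if that child contains a terminal. Any other site is active if it is a terminal. The set $S_R$ of active sites has rate at least $p$. By (4), there are $O(hn)$ sites in all regions together.

A region $R$ of level $j$, with center $c_R$, defines a single-scale instance. Its base graph is $B$, its root is $c_R$, its unit of length is $2^{j+5}$, and $\eta=2^{-\tau}$, $\lambda=\eta/\epsilon$. Its links are the edges outside $B$ that have both ends in $R$ and are at least $\lambda$ units long. By Lemma 3.2, every vertex of $R$ is within $B$-distance one unit of $c_R$, and within $\eta$ units of a site.

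Let $P_R$ be the set given by Theorem 2.1. Let $f_R$ and $g_R$ be the optimal costs for $S_R\cup\{c_R\}$ using all the links and using only $P_R$, respectively. Both are measured in $w'$, without rescaling. For the top region, let $f_V=g_V$ be the optimal cost for $S_V$ in $B$.

LEMMA 3.4. *For every fixed $W$, we have $\sum_Rf_R\le\mathrm{opt}(W)+\zeta$, where $\zeta\ge0$ and*
$$\mathbf E_{\sigma,\rho}\,\zeta=O(\epsilon\,\mathrm{opt}(W)+\Sigma).$$

*Proof.* Assume $W\neq\emptyset$ and fix $z_0\in W$. Let $F$ be a connected optimal solution for $W$ under $w'$, and let $X\supseteq W$ be its vertex set. Then $w'(F)\le\mathrm{opt}(W)$, and each edge of $F$ is a shortest path between its ends. Assign each edge of $F$ to the lowest region containing both ends, and let $F_R$ be the part assigned to $R$.

*Unavailable edges.* Let $e=uv\in F\setminus B$ have scale $i$, and let $j$ be the least level with $j\ge i$. Call $e$ *lost* unless $3\le j-i\le\tau-h$ and the ball of level $j$ around $c_u$ is a region. The probability of being lost is at most $(h+2)/\tau+2^{3-\tau}=O(\epsilon)$.

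If $e$ is not lost, both its ends lie in that region $R$. Moreover $w'(e)>2^{j-\tau+h-1}$, which exceeds both $\lambda2^{j+5}$ and the diameter of any lower region. So $e$ belongs to $F_R$ and is a link of $R$.

*Local solutions.* Let $Z_R$ be the set of vertices of $R$ incident to edges of $F$ that leave $R$, together with $z_0$ if $z_0\in R$. For a child $R'$ of $R$ we have $Z_R\cap R'\subseteq Z_{R'}$. Let $J_R$ be a shortest tree in $B$ containing $Z_R\cup\{c_R\}$, with $J_V=\emptyset$. Let $J_R^*$ be the union of $J_R$ and the trees $J_{R'}$ of all children.

Every vertex of $X\cap R$ reaches $Z_R$ along a path of $F$ inside $R$. Consider such a path starting at a terminal in no child, or at a vertex of some $Z_{R'}$. Each maximal portion of it within a child $R'$ has both ends in $Z_{R'}$, and can be rerouted through $J_{R'}$. A child containing a terminal has $Z_{R'}\neq\emptyset$. Hence $F_R\cup J_R^*$ connects all the active sites of $R$ to each other, and to $c_R$ if $R$ is not the top region.

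For tours we must also correct the degrees. Consider a component of $(V,J_R^*)$ that avoids $Z_R$. Its vertices that lie in no child have even degree in $F_R$. Its other vertices of positive degree in $F_R$ belong to sets $Z_{R'}$, each wholly contained in the component. Such a $Z_{R'}$ avoids $Z_R$. So the edges of $F_R$ at $Z_{R'}$ are exactly the edges of $F$ leaving $R'$, and their number is even.

Thus this component contains an even number of odd-degree vertices of $F_R$. At most one component meets $Z_R$, so the same holds for all components. We can therefore make all degrees even by using each edge of $J_R^*$ once or twice.

Finally, replace the lost edges by paths in $B$, using Lemma 3.2. Each $J_R$ is used only by $R$ and its parent, so we may take
$$\zeta=16\,w'(\text{lost edges})+4\sum_Rw'(J_R).$$
The first term has expectation $O(\epsilon\,w'(F))$.

*The cost of the trees.* By Lemma 3.2 it suffices to bound minimum spanning trees of the sets $Z_R\cup\{c_R\}$ under $d'$. Attaching $z_0$ directly to the centers costs at most $2\Sigma$ in total.

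The length of a minimum spanning tree is $\int_0^\infty(\kappa(x)-1)\,dx$, where $\kappa(x)$ counts the components formed by the pairs at distance at most $x$. Let $Z^j$ be the set of vertices at which edges of $F$ leave regions of level $j$. These regions are far apart and have radius at most $2^{j+1}$. So the remaining cost is at most
$$\sum_{j\equiv\sigma}\ \sum_{g\ge0}2^{j-g}\,\mathrm{pack}_{2^{j-g}}(Z^j). \tag{5}$$
For given $j$ and $g$, call a point of $Z^j$ *short* if one of its leaving edges has length at most $2^{j-g}$, and *long* otherwise. We bound the two contributions separately.

A short point $z$ satisfies $|r_j(z)-\rho2^j|\le2^{j-g}$. Let $Y_{j,g}$ be a maximal $2^{j-g-1}$-separated subset of $\{x\in X:r_j(x)\le2^{j+1}\}$, chosen independently of $\sigma$ and $\rho$. A $2^{j-g}$-separated set of short points maps injectively to points $y\in Y_{j,g}$ with $|r_j(y)-\rho2^j|\le2^{j-g+1}$. Each $y$ meets this condition with probability at most $2^{2-g}$, and each $j$ is a level with probability $1/\tau$. By Lemma 3.1, the short points contribute to (5), in expectation, at most
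$$\frac1\tau\sum_{g\ge0}2^{2-g}\sum_j2^{j-g}|Y_{j,g}|=\frac1\tau\,O(w'(F)+\Sigma).$$

Charge each long point to one of its leaving edges. Given that $j$ is a level, an edge $e$ leaves a ball of that level with probability at most $\min(1,w'(e)/2^j)$. It is then charged at most $4\min(w'(e),2^j)$ over all $g$. Its expected total charge is at most
$$\frac4\tau\sum_j\frac{\min(w'(e),2^j)^2}{2^j}=O(w'(e)/\tau).$$
Since $1/\tau\le\epsilon$, the lemma follows. ∎

THEOREM 3.1. *Let $G$ be a connected undirected graph on $n$ vertices with positive lengths, let $W\subseteq V$ have rate at least $p$, and let $0<\epsilon,\beta\le1/2$. There is a set $Q\subseteq E$ with*
$$|Q|\le\epsilon^{-O(1/\epsilon)}\,\frac np\,\ln\frac1\beta$$
*such that, for both tours and Steiner trees,*
$$\Pr[\mathrm{opt}_Q(W)\le(1+\epsilon)\,\mathrm{opt}(W)]\ge1-\beta\qquad\text{and}\qquad\mathbf E\,\mathrm{opt}_Q(W)\le(1+\epsilon)\,\mathbf E\,\mathrm{opt}(W).$$

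*Proof.* We may obtain each guarantee for each problem separately and take the union of the sets. It also suffices to obtain the factor $1+O(\epsilon)$ for $\epsilon\le1/100$.

For $\omega=(\sigma,\rho)$, let $Q_\omega=B\cup\bigcup_RP_R$. By Theorem 2.1, it has at most $2^{O(\tau)}n/p$ edges outside $B$.

Add up the solutions of cost $g_R$ over all regions. Each terminal is connected to the center of its lowest region, this center is an active site of the parent, and so on up to the top region. We thus get a solution for $W$ in $Q_\omega$. After reducing multiplicities to at most 2, restoring the lengths on $K$ costs at most $2w(K)\le32\Sigma$.

Apply Theorem 2.1 in each region $R$, of level $j(R)$, and let $\xi_R$ be its error variable. With Lemma 3.4 we obtain
$$\mathrm{opt}_{Q_\omega}(W)\le(1+O(\epsilon))\big(\mathrm{opt}(W)+\zeta\big)+O(\epsilon^{-2})(1+\xi)\,\Sigma, \tag{6}$$
where $\xi=\sum_R2^{j(R)}\xi_R/\Sigma$, or $\xi=0$ if $\Sigma=0$. Since $\sum_R2^{j(R)}\le\Sigma$, convexity gives $\mathbf E_We^{\xi}\le2$ for each $\omega$.

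Let $t=\lceil\log_2(3/\beta)\rceil$. Choose $\Delta=2^{O(\tau)}t/p$ large enough that, by Lemma 3.3,
$$\Pr[\Sigma\le\epsilon^3\,\mathrm{st}(W)/t]\ge1-2^{-t}. \tag{7}$$
Draw $t$ independent values of $\omega$ and let $Q$ be the union of the sets $Q_\omega$. They share the base graph, so $|Q|\le2^{O(\tau)}tn/p$, and $2^{\tau}=\epsilon^{-O(1/\epsilon)}$.

For fixed $W$, with probability at least $1-2^{-t}$ one of the draws has $\zeta\le2\mathbf E_\omega\zeta$. For fixed draws, with probability at least $1-2te^{-2t}\ge1-2^{-t}$ all of them have $\xi\le2t$. When these two events and the event in (7) hold, (6) gives $\mathrm{opt}_Q(W)\le(1+O(\epsilon))\,\mathrm{opt}(W)$. The joint failure probability is at most $3\cdot2^{-t}\le\beta$, so some fixed choice of the draws works.

For the expectation, note that $\Sigma$ is not random, so (7) implies $\Sigma\le2\epsilon^3\,\mathbf E\,\mathrm{st}(W)$. Now average (6) over $W$ and $\omega$, using $\mathbf E\xi\le1$. ∎

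## 4 Algorithmic construction of covering sets

The proof of Lemma 2.5 does not tell us how to find the right fingerprint. For Steiner trees, in contrast, every step is explicit:

- Compute the greedy spanner, the graphs $H_i$, the forest $K$ and the base graph $B$.
- Repeat $t$ times: draw $\sigma$ and $\rho$, form the regions, and select the links of each region as in Lemma 2.2.
- Output $B$ together with all selected links.

THEOREM 4.1. *For fixed $\epsilon$ and rational input, this algorithm runs in expected time polynomial in the input size and $\log(1/\beta)$. It returns a set $Q$ of the size stated in Theorem 3.1, and $\mathrm{st}_Q(W)\le(1+\epsilon)\,\mathrm{st}(W)$ with probability at least $1-\beta$ over $Q$ and $W$.*

*Proof.* At most $|E|$ scales contain an edge, and at most $(\tau+1)|E|$ sets $C_j^*$ are nonempty. The nets change at most $n$ times. All steps reduce to shortest paths, sorting and greedy selection. The regions depend on $\rho$ only through polynomially many comparisons with rational numbers, so $\rho$ can be sampled bit by bit. The guarantee was established in the proof of Theorem 3.1. ∎

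The algorithm never solves a Steiner tree problem, and it needs to know only the lower bound $p$ on the probabilities.

## 5 The upper bound for induced subgraphs

For metric lengths we can forbid the tour to pass through non-terminals. The idea is to charge a toll at every vertex, so that a near-optimal tour makes few unnecessary visits.

THEOREM 5.1. *Let $G$ be a complete graph on $n\ge2$ vertices with metric lengths $d$, let $W=V(p)$, and fix $0<\epsilon\le1/2$ and $q>0$. There are a set $Q$ of $O_{\epsilon,q}(p^{-3}n\log^2n)$ edges and a random closed walk $T$ with vertex set exactly $W$ such that*
$$\mathbf E\,d(T)\le(1+\epsilon)\,\mathbf E\,\mathrm{tsp}(W)\qquad\text{and}\qquad\Pr[T\subseteq Q]\ge1-n^{-q}.$$

*Proof.* Write $W=W_0\cup W_1$ with independent sets $W_0=V(\epsilon p)$ and $W_1=V(p_1)$, where $p/2\le p_1\le p$. Let $\mu=\mathbf E\,\mathrm{tsp}(W)$. Let $\phi_i(v)$ be the nearest point of $W_i\setminus\{v\}$, or $v$ itself if there is none, and put $s_i(v)=\mathbf E\,d(v,\phi_i(v))$.

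The point $\phi_i(v)$ is independent of whether $v\in W_i$, and nearest-neighbor distances sum to at most the length of a tour. Hence
$$\epsilon p\sum_vs_0(v)\le\mu,\qquad p_1\sum_vs_1(v)\le\mu .$$

Consider the metric $\tilde d(u,v)=d(u,v)+s_0(u)+s_0(v)$. If $|W_1|\ge2$, the optimal tour of $W_1$ under $\tilde d$ has length $\mathrm{tsp}(W_1)+2\sum_{v\in W_1}s_0(v)$. So its expected length is at most $3\mu/\epsilon$. Apply Theorem 3.1 to $\tilde d$ and $W_1$, with accuracy $\epsilon^2$ and $\beta=1/2$. This gives a set $Q_0$ of $O_\epsilon(n/p)$ edges.

Let $T_1$ be an optimal tour of $W_1$ in $Q_0$ under $\tilde d$. Designate one visit to each point of $W_1$, and call all other visits *extra*. Then
$$\mathbf E\Big[d(T_1)-\mathrm{tsp}(W_1)+2\sum_{\text{extra visits }v}s_0(v)\Big]\le3\epsilon\mu .$$
Move each extra visit from $v$ to $\phi_0(v)$. Since $T_1$ is independent of $W_0$, this costs at most $2s_0(v)$ in expectation. Then add a round trip from $\phi_1(v)$ to each $v\in W_0\setminus W_1$, at total expected cost at most $4\epsilon\mu$. This defines $T$, except when $|W_0|\le1$ or $|W_1|\le1$; in those cases let $T$ be an optimal tour of $W$. All the error terms are nonnegative, so $\mathbf E\,d(T)\le(1+7\epsilon)\mu$.

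Let $N(v)$ consist of $v$ and its $\ell=\lceil(q+2)\ln n/(\epsilon p)\rceil$ nearest other points. If $\ell\ge n-1$ we take all edges. Otherwise, with probability at least $1-n^{-q}$, every set $N(v)\setminus\{v\}$ meets both $W_0$ and $W_1$. In that event $T$ uses only edges from $v$ to $N(v)$, and edges between $N(u)$ and $N(v)$ with $uv\in Q_0$. Let $Q$ consist of these $O(\ell^2|Q_0|+\ell n)$ edges, and rescale $\epsilon$. ∎

## 6 Lower bounds

The order $n/p$ cannot be improved for tours, even if we accept any fixed factor below 2.

LEMMA 6.1. *Let $G=K_n$ with unit lengths, $0<\delta\le1$ and $pn\ge32/\delta$. If $\mathrm{tsp}_Q(W)\le(2-\delta)\,\mathrm{tsp}(W)$ with probability at least $1/2$ for $W=V(p)$, then $|Q|\ge\delta n/(16p)$.*

*Proof.* Let $X$ be the number of edges of $Q$ inside $W$. Consecutive terminals are at distance at least 2 in $Q$ unless they are adjacent in $Q$. So $\mathrm{tsp}_Q(W)\ge2|W|-X-2$, while $\mathrm{tsp}(W)\le|W|$.

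By the Chernoff bound, $|W|\ge pn/2$ with probability more than $3/4$. Thus with probability at least $1/4$ we have $X\ge\delta pn/2-2\ge\delta pn/4$. The claim follows from $\mathbf EX=p^2|Q|$. ∎

Goemans and Vondrák also consider adversarial deletions. If the adversary may choose any terminal set of linear size, then $O(n)$ edges no longer suffice for tours, and neither do $n\,\mathrm{polylog}(n)$.

LEMMA 6.2. *There is a constant $\alpha>0$ such that, for every fixed $\delta>0$ and infinitely many $n$, some graph on $n+1$ vertices with unit lengths has the following property. If $\mathrm{tsp}_Q(W)\le(4/3-\delta)\,\mathrm{tsp}(W)$ for all $W$ with $|W|\ge\alpha n$, then $|Q|\ge n^{1+\Omega(1/\log\log n)}$.*

*Proof.* Fischer et al. [10] construct $n$-vertex graphs containing $n^{\Omega(1/\log\log n)}$ edge-disjoint induced matchings, each with at least $\alpha n$ edges. Graphs of this type are also discussed in [9]. Add a vertex adjacent to all others.

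If $W$ is the vertex set of one of these matchings $M$, then $\mathrm{tsp}(W)\le3|M|$. Since $M$ is induced, $\mathrm{tsp}_Q(W)\ge4|M|-|Q\cap M|$. So $Q$ contains at least $3\delta|M|$ edges of each matching. ∎
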